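# Lower Bounds on the Cost per Step of Fixed-Point Iterations for the Inverse Principal $p$-th Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many matrix products one step of an iteration for $A^{-1/p}$ must contain. The iterations considered repeat a fixed rational step. They may use auxiliary matrices, linear solves and arbitrary complex coefficients.

Suppose first that the limit is determined, in a nondegenerate way, by conserved monomials in the stored matrices, as in the standard uncoupled and coupled iterations. With $m$ matrices and $r$ independent conserved monomials, a step then needs at least $\log_2p-\log_2\binom mr$ products or solves. Newton's method attains this bound up to a factor $1+o(1)$.

Without any assumption on conserved quantities, we prove a weaker bound for superlinearly convergent iterations that are at rest when $A=I$. Their size, which accounts for storage, start and step, is at least $c\sqrt{\log\log\log p}$ for all large $p$ and at least $c\sqrt{\log\log p}$ for almost all $p$. No such iteration exists for the logarithm or for an irrational power.

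Finally, the products need not be consecutive. For $\|I-A\|_2\le10^{-3}$ and every $p\ge2$, we construct a quadratically convergent, inverse-free iteration whose $O(\log p)$ products per step run in two parallel rounds.

## 1 Introduction

Schulz's iteration [2] doubles the number of correct digits of $A^{-1}$ with two matrix products, and Altman's hyperpower method [3] reaches order $q$ with $q$ products. Related iterations compute inverse $p$-th roots [4, 5, 6]. They are used in electronic structure theory [1] and in the preconditioning of neural network training [10, 11].

Richters, Lass, Walther, Plessl and Kühne [1] united the inverse Newton and hyperpower methods in one family with an order of expansion $q$. They count $p+q-1$ products per step, and they vary $q$ to lower the number of steps. Repeated squaring reduces the term $p$ to about $\log_2p$, but does not remove it. Is this dependence on $p$ necessary?

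For an iteration in a single unknown, a degree count shows that it is. That argument breaks down for the coupled iterations preferred in practice. Their fixed points are not isolated, and their step need not contain $A$. As we shall see, the step can even have degree four for every $p$. It is therefore conceivable that a few auxiliary matrices and well-chosen coefficients give a fast iteration whose size is the same for all $p$.

In this article, we show that this is impossible. For iterations coupled through monomials, we obtain the sharp order $\log p$ by counting fixed points on a torus. For superlinear iterations with arbitrary coupling that are at rest at $A=I$, we use the denominators of the binomial series. This second bound is explicit, but it falls far short of $\log p$. To our knowledge, these are the first lower bounds in terms of $p$ that allow general classes of coupled iterations. We also show by an example that, near the identity, the parallel time per step does not have to grow with $p$.

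Section 2 recalls earlier work and fixes the model. Section 3 contains the lower bounds. Section 4 compares them with operation counts and gives the parallel iteration.

## 2 Previous Work

Let $A$ be symmetric positive definite and let $R_k=I-B_k^pA$. The iteration of [1] is
$$B_{k+1}=B_k\Big(I+\frac1p\sum_{j=1}^{q-1}R_k^j\Big).\tag{1}$$
For $p=1$ it is Altman's method, and for $q=2$ it is the inverse Newton iteration studied by Bini, Higham and Meini [4]. The stable coupled form of the latter [5, 6] is
$$C_k=\frac{(p+1)I-M_k}{p},\qquad B_{k+1}=B_kC_k,\qquad M_{k+1}=C_k^pM_k,\tag{2}$$
with $B_0=I$ and $M_0=A$. It remembers $A$ only through the conserved quantity $M_kB_k^{-p}=A$.

Lakić [8] gave iterations of higher order, and Gawlik [9] analyzed coupled Padé and minimax iterations. Tatsuoka et al. [7] reorganized Iannazzo's incremental Newton iteration [6] and observed that its cost per step then grows like $\log p$. With Brauer's addition chains [13], a step of (2), or of (1) with $q=2$, takes $(1+o(1))\log_2p$ products. For $p=1$, Sao [12] recently lowered the number of products needed for high orders.

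The closest lower bounds we know are those of Paterson [14] and Kung [15]. They bound the order of a scalar iteration in terms of its number of multiplications. Our proofs use three classical ideas: Strassen's use of Bézout's theorem [16], his treatment of the coefficients of a program as indeterminates [17], and Eisenstein's observation that the primes in the denominators of a power series restrict how it can arise [24].

We now fix the model. A *program* is a finite sequence of operations. Each operation multiplies or divides two affine combinations of the inputs and of earlier results. The outputs are also affine combinations, and all coefficients are arbitrary complex numbers. The *cost* of a program is its number of operations. It is *defined* at an input if no division by zero occurs.

For matrices, the operations are products and linear solves. Taking $A=aI$ shows that it suffices to prove lower bounds for scalars.

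**Definition 2.1.** A *scheme* with $m$ registers consists of a start program $\iota$ and a step program $\varphi$, which generate
$$z_0(a)=\iota(a)\in\mathbb C^m,\qquad z_{k+1}(a)=\varphi(z_k(a)).$$
The first coordinate $b_k$ of $z_k$ is the approximation. If the step needs $a$, then $a$ is kept in a register. We write $S$ for the cost of $\varphi$. The *size* of the scheme is the maximum of $m$, $S$ and the cost of $\iota$.

For $\gamma\in\mathbb Z^m$, put $z^\gamma=\prod_i z_i^{\gamma_i}$. The conserved monomials form the lattice
$$\Gamma=\{\gamma\in\mathbb Z^m:\ \varphi(z)^\gamma=z^\gamma\text{ identically}\}.$$
Let $r$ be its rank. Let $\nu\le\binom mr$ be the number of nonzero $r\times r$ minors of a basis matrix of $\Gamma$.

**Definition 2.2.** A scheme is *monomially coupled with limit $a^{-1/p}$* if the following hold for all $a$ in some open interval of positive numbers.

1. The iterates are defined and converge to a point $z_\infty(a)$ with first coordinate $a^{-1/p}$.
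2. The step is defined at $z_\infty(a)$, and no coordinate of $z_\infty(a)$ is zero.
3. The eigenvalue $1$ of the Jacobian $\varphi'(z_\infty(a))$ has algebraic multiplicity $r$.

The last condition says that every neutral direction is accounted for by a conserved monomial. Affine changes of the auxiliary registers are free, so a register that tends to zero may be shifted beforehand. No speed of convergence is required.

**Definition 2.3.** Let $y$ be holomorphic near $a=1$. A scheme is *superlinear with limit $y$* if the following hold.

1. The start is defined at $1$, the step is defined at $z^*=\iota(1)$, and $\varphi(z^*)=z^*$.
2. On some interval $[1-\delta,1]$ the iterates are defined and converge to a function $z_\infty$ with first coordinate $y$, and
$$\sup_{1-\delta\le a\le1}\|z_k(a)-z_\infty(a)\|^{1/k}\to0 .$$

Iterations (1) and (2) with $B_0=I$ satisfy both definitions. We close this section with two known results.

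**Theorem 2.4** (Bézout; see [18, 19]).

(a) The number of isolated solutions of a system of polynomial equations is at most the product of their degrees.

(b) Let $X,Y\subset\mathbb C^m$ be locally closed varieties of pure dimensions $r$ and $m-r$. For $J\subset\{1,\dots,m\}$ with $|J|=r$, let $d_J(X)$ be the number of points of $X$ whose coordinates in $J$ take given general values. Define $d_{J^c}(Y)$ in the same way. Then $X$ and $Y$ meet transversally in at most
$$\sum_{|J|=r}d_J(X)\,d_{J^c}(Y)$$
points.

The sum in (b) is the intersection number of the closures in $(\mathbb P^1)^m$. It bounds the number of transversal points because these persist under a small general translation by $\mathrm{PGL}_2^m$.

The *height* of an integer polynomial is the logarithm of the largest modulus of its coefficients. The next statement is a weakened form of the arithmetic Bézout inequality and of the height bounds for projections and hypersurfaces.

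**Theorem 2.5** (Krick, Pardo and Sombra [20, Sections 1.2 and 2.2]). Equidimensional varieties $Y\subset\mathbb C^N$ defined over $\mathbb Q$ have a height $h(Y)\ge0$ that is additive over components. With an absolute constant $C_0$, the weight $w(Y)=\deg Y+h(Y)$ has the following properties.

(a) $w(\mathbb C^N)\le C_0N^2$.

(b) Let $Y$ be irreducible over $\mathbb Q$. Let $f$ be an integer polynomial of degree and height at most $D\ge1$ that does not vanish identically on $Y$. Then $w(Y\cap\{f=0\})\le C_0N^2D\,w(Y)$.

(c) Let $Y$ be irreducible over $\mathbb Q$, and suppose that the closure of a coordinate projection of $Y$ is a hypersurface. Then its primitive irreducible equation has degree and height at most $C_0N^2w(Y)$.

## 3 Lower Bounds for the General Problem

Our first main result is the following.

**Theorem 3.1.** Every monomially coupled scheme with limit $a^{-1/p}$ satisfies $p\le\nu\,2^S$. In particular,
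$$S\ \ge\ \log_2p-\log_2\binom mr .$$

**Remark.** The start program may be arbitrarily expensive, and the degrees of the conserved monomials are not restricted. The proof applies equally to the limit $a^{1/p}$.

*Proof.* Let $\Omega\subset(\mathbb C^*)^m$ be the Zariski open set on which $\varphi$ is defined and has no zero coordinate. On $\Omega$ put $u(z)=\varphi(z)/z$, with componentwise division. Each $z_\infty(a)$ is a fixed point of $\varphi$ in $\Omega$.

If a nonzero multiple of $\gamma$ lies in $\Gamma$, then $u(z)^\gamma$ is constant. Its value at a fixed point is $1$, so $\gamma\in\Gamma$. Hence
$$T=\{v\in(\mathbb C^*)^m:\ v^\gamma=1\text{ for all }\gamma\in\Gamma\}$$
is a connected torus of dimension $m-r$, and $u$ maps $\Omega$ into $T$.

First, we find $p$ fixed points on one coset of $T$. Let $K$ be the field generated over $\mathbb Q$ by the coefficients of both programs. It is countable, so we can choose $a$ in the given interval to be transcendental over $K$. Choose $k$ so large that $z_j(a)\in\Omega$ for all $j\ge k$, and put $t=z_k(a)\in K(a)^m$. Since $z_{j+1}=u(z_j)z_j$, all later iterates lie in the coset $tT$. So does $z_\infty(a)$.

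Use the logarithms of the coordinates as local coordinates at $z_\infty(a)$, and let $\Phi$ be the Jacobian of $\varphi$ in them. Then $du=\Phi-I$, and this map takes values in the tangent space $\mathfrak t$ of $T$. Thus $\Phi$ preserves $\mathfrak t$ and acts as the identity on the $r$-dimensional quotient. By condition 3 of Definition 2.2, $\Phi-I$ is invertible on $\mathfrak t$. The point $z=z_\infty(a)$ therefore satisfies
$$z\in\Omega\cap tT,\qquad u(z)=\mathbf 1,\qquad d(u|_{tT})\text{ is invertible at }z.\tag{3}$$

These conditions are polynomial equations and inequations over $K(a)$. By Eisenstein's criterion, $X^p-1/a$ is irreducible over $K(a)$. Hence automorphisms of $\mathbb C$ that fix $K(a)$ send $a^{-1/p}$ to each of its $p$ conjugates. Applying them to $z_\infty(a)$ gives $p$ distinct solutions of (3).

Let $Z$ be the set of points of $\Omega$ at which $u=\mathbf 1$ and $u:\Omega\to T$ is a submersion. It is smooth of pure dimension $r$, and it meets $tT$ transversally at every solution of (3). Theorem 2.4(b) gives
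$$p\le\sum_{|J|=r}d_J(Z)\,d_{J^c}(T).\tag{4}$$
The factor $d_{J^c}(T)$ is nonzero exactly when no nonzero element of $\Gamma$ is supported in $J^c$. This means that the minor with columns $J$ is nonzero. So at most $\nu$ terms of (4) are nonzero.

It remains to bound each nonzero term by $2^S$. Consider
$$\Psi:\Omega\to\mathbb C^J\times T,\qquad \Psi(z)=(z_J,u(z)).$$
Both spaces are irreducible of dimension $m$. For general $c\in\mathbb C^J$, the projection $Z\to\mathbb C^J$ is a local isomorphism at each of the $d_J(Z)$ points above $c$. At these points $\Psi$ is a local isomorphism too, and they all lie above $(c,\mathbf 1)$. Hence $\Psi$ is dominant, of degree at least $d_J(Z)$.

The projection $T\to(\mathbb C^*)^{J^c}$ has degree $d_{J^c}(T)$. Composing it with $\Psi$, we see that for general constants $c_1,\dots,c_m$ the system
$$z_i=c_i\quad(i\in J),\qquad \varphi_i(z)=c_iz_i\quad(i\notin J)\tag{5}$$
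has finitely many solutions in $\Omega$, and at least $d_J(Z)\,d_{J^c}(T)$ of them.

Now introduce a new unknown $v$ for each of the $S$ operations. A product $v=\lambda\mu$ and a quotient $v\mu=\lambda$ are both quadratic equations. The equations (5) become affine in the old and new unknowns. Near a point of $\Omega$ the new unknowns are functions of $z$, so each solution of (5) in $\Omega$ gives an isolated solution of the enlarged system. By Theorem 2.4(a), there are at most $2^S$ of these. ∎

The standard methods are special cases.

- Iteration (1) has the registers $(b,a)$ and the conserved monomial $a$. The Jacobian at the limit has the eigenvalues $0$ and $1$. Thus $\nu=1$ and $S\ge\log_2p$, for every $q$ and every way of evaluating the step. This is the classical degree argument. The same bound holds with any number of auxiliary registers if the fixed point is attracting when $a$ is held fixed.
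- Iteration (2) conserves $Mb^{-p}$, so $m=2$ and $r=1$.
- The coupled Padé iterations [9, Eqs. (3.21), (3.22)] conserve $YZ^{1-p}$. Their Jacobian at the limit is a projection of rank one.
- The incremental Newton iteration [6, 7] conserves $X^{p-1}(X+pH)$, which is a monomial in the registers $X$ and $X+pH$.

Every monomially coupled scheme with two registers needs $S\ge\log_2p-1$, and Newton's method needs only $(1+o(1))\log_2p$.

A general scheme may have conserved quantities that are not monomials, or not even algebraic. Then there is no variety on which to count fixed points. Our second main result covers this case.

**Theorem 3.2.** There is an absolute constant $C$ with the following property. For $s\ge1$, put
$$\mathcal N(s)=2^{2^{Cs^2}} .$$
There are at most $\mathcal N(s)$ numbers $\alpha\in\mathbb C$ for which $a^{-\alpha}$ is the limit of a superlinear scheme of size at most $s$. All of them are rational. If $1/p$ is among them, then $\log p\le\mathcal N(s)$.

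We need two lemmas. Throughout, $x=1-a$, and the iterates are regarded as power series in $x$.

**Lemma 3.3.** In a superlinear scheme with $m$ registers and limit $y$, the coefficients of $x^j$ in $b_k$ and in $y$ agree for all $k\ge mj$.

*Proof.* Near the fixed point $z^*$, the step is holomorphic and has a Lipschitz constant $\Lambda\ge1$. Also $z_0-z^*=O(x)$. Hence, for some $c>0$, the iterates $z_k$ and $z_{k+1}$ are holomorphic on the disc $|x|\le c\Lambda^{-k}$ and bounded there uniformly in $k$.

Let $F_k$ be either $b_k-y$ or a coordinate of $\Delta_k=z_{k+1}-z_k$. Put $\varepsilon_k=\sup_{0\le x\le\delta}|F_k|$, so that $\varepsilon_k^{1/k}\to0$. Fix $j$ and $0<\beta<1/\Lambda$. By Cauchy's estimates, the Taylor polynomial of degree $j$ of $F_k$ is
$$O\big(\varepsilon_k+(\beta\Lambda)^{k(j+1)}\big)\quad\text{on }[0,\beta^k]$$
as $k\to\infty$. All norms on polynomials of degree at most $j$ are equivalent. So the coefficient of $x^j$ in $F_k$ is
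$$O\big(\varepsilon_k\beta^{-kj}+(\beta\Lambda^{j+1})^k\big).$$
Since $\beta$ is arbitrarily small, this coefficient decays faster than every geometric sequence.

We claim that $\Delta_k\equiv0\pmod{x^{j+1}}$ for $k\ge mj$. For $j=0$ this holds because $z^*$ is fixed. Assume it for $j-1$, and let $v_k$ be the coefficient of $x^j$ in $\Delta_k$. We have
$$\Delta_{k+1}=\big(\varphi'(z^*)+O(x)\big)\Delta_k ,$$
so $v_{k+1}=\varphi'(z^*)v_k$ for $k\ge m(j-1)$. An orbit of an $m\times m$ matrix decays faster than every geometric sequence only if it lies in the generalized kernel, and then it vanishes after $m$ steps. This proves the claim.

The coefficient of $x^j$ in $b_k$ is thus constant for $k\ge mj$. By the decay shown above, it equals that of $y$. ∎

Write $|P|$ for the sum of the moduli of the coefficients of a polynomial $P$.

**Lemma 3.4.** For each $s\ge1$ there are integer polynomials $P_1,P_2,\dots$ in $16s^2$ variables such that
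$$\deg P_j\le10s^3j^2,\qquad |P_j|\le2^{10s^3j^2},$$
and the following holds. If $y$ is the limit of a superlinear scheme of size at most $s$, then there is a vector $c\in\mathbb C^{16s^2}$ with
$$y=y|_{x=0}+\sum_{j\ge1}P_j(c)\,x^j .$$

*Proof.* Subtract from every register and every intermediate result its value at $x=0$. Since $z^*$ is fixed, these values are the same in all steps.

Up to constant and linear terms, a product then becomes $\lambda\mu$, where $\lambda$ and $\mu$ are linear forms in the shifted quantities. A quotient becomes, after its denominator is normalized,
$$\frac{\lambda_0+\lambda}{1-\rho}=\lambda_0+\sigma+\frac{\sigma\rho}{1-\rho},\qquad\sigma=\lambda+\lambda_0\rho ,$$
with a constant $\lambda_0$ and linear forms $\lambda,\rho$. Linear terms can be absorbed into later linear forms. So we may assume that every operation has the form $\lambda\mu/(1-\rho)$ with three linear forms, and that the outputs are linear forms.

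Pad the scheme with zeros to $s$ registers and $s$ operations in each program. There are then $8s$ linear forms, each with at most $2s$ coefficients. Replace these coefficients by indeterminates, using the same ones in every step. Let $P_j$ be the coefficient of $x^j$ in the first register after $sj$ steps. Lemma 3.3 gives the stated expansion.

For the bounds, call a series $\sum_{j\ge1}F_jx^j$ *$D$-bounded* if $\deg F_j\le Dj$ and $|F_j|\le2^{Dj}$ for all $j$. The series $x$ is $0$-bounded. A linear form in at most $2s$ series that are $D$-bounded is $(D+2s)$-bounded.

If $\lambda,\mu,\rho$ are $D$-bounded, then $\sum_{i\ge0}\lambda\mu\rho^i$ is $(D+1)$-bounded. Indeed, its coefficient of $x^j$ has at most one term for each of the $2^{j-1}$ compositions of $j$.

Each program thus raises $D$ by at most $s(2s+1)+2s\le5s^2$. After the start and $sj$ steps, $D\le10s^3j$. ∎

*Proof of Theorem 3.2.* The coefficient of $x^j$ in $(1-x)^{-\alpha}$ is $\alpha(\alpha+1)\cdots(\alpha+j-1)/j!$. For each prime $\ell$, define
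$$f_\ell(\alpha,c)=\alpha(\alpha+1)\cdots(\alpha+\ell-1)-\ell!\,P_\ell(c).$$
This is an integer polynomial in $N=16s^2+1$ variables. Its degree and height are at most $12s^3\ell^2$, and
$$f_\ell\equiv\alpha^\ell-\alpha\pmod\ell .\tag{6}$$
By Lemma 3.4, a superlinear scheme of size at most $s$ with limit $a^{-\alpha}$ gives a common zero $(\alpha,c)$ of all $f_\ell$. Below, $C_1$ and $C_2$ are absolute constants.

We first prove a claim. *Let $Y\subset\mathbb C^N$ be irreducible over $\mathbb Q$, and let the coordinate $\alpha$ be transcendental in the function field $\mathbb Q(Y)$. Then there is a prime $\ell\le C_1N^3w(Y)$ such that $f_\ell$ does not vanish identically on $Y$.*

Extend $\alpha$ to a transcendence basis $t=(t_1,\dots,t_d)$ consisting of coordinates, with $t_1=\alpha$. By Theorem 2.5(c), each remaining coordinate satisfies an equation over $\mathbb Z[t]$ whose leading coefficient $e_i(t)\ne0$ has height at most $C_0N^2w(Y)$.

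Pick one nonzero integer coefficient from each $e_i$. The modulus of their product is at most $\exp(C_0N^3w(Y))$. By Chebyshev's lower bound for the product of the primes up to a given limit, some prime $\ell\le C_1N^3w(Y)$ divides none of them. Hence $e=\prod_i e_i$ is nonzero modulo $\ell$. Choose $\tau\in\overline{\mathbb F}_\ell^{\,d}$ with
$$e(\tau)\,(\tau_1^\ell-\tau_1)\ne0 .$$

The subring of $\mathbb Q(Y)$ generated by the coordinates and $1/e$ is integral over $\mathbb Z[t,1/e]$. So the homomorphism $t\mapsto\tau$ into $\overline{\mathbb F}_\ell$ extends to this subring [21, Ch. 5, Ex. 2]. By (6), the extension sends $f_\ell$ to $\tau_1^\ell-\tau_1\ne0$. This proves the claim.

Next, we cut down $\mathbb C^N$ in rounds. Call a $\mathbb Q$-irreducible variety *finished* if $\alpha$ is algebraic on it. In each round, set the finished varieties aside. Replace every other variety $Y$ by the $\mathbb Q$-irreducible components of $Y\cap\{f_\ell=0\}$, with $\ell$ as in the claim.

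The dimension drops in each round, and varieties of dimension zero are finished. After at most $N$ rounds, every common zero of the $f_\ell$ therefore lies on a finished variety.

Let $W_i$ be the total weight after $i$ rounds. Theorem 2.5(a) and (b) give
$$W_0\le(2s)^{C_2},\qquad W_{i+1}\le C_0N^2\cdot12s^3\,(C_1N^3)^2\,W_i^3\le(2s)^{C_2}W_i^3 .$$
Hence $W_i\le(2s)^{3^{i+1}C_2}$, and the finished varieties have total weight at most
$$W=(N+1)(2s)^{3^{N+1}C_2}.$$

On a finished variety $Y$, the minimal polynomial of $\alpha$ has degree and height at most $C_0N^2w(Y)$, by Theorem 2.5(c). So there are at most $C_0N^2W$ possible exponents. If $1/p$ is one of them, its minimal polynomial is $p\alpha-1$, and thus $\log p\le C_0N^2W$. For a suitable $C$, we have $C_0N^2W\le\mathcal N(s)$.

Finally, fix a common zero $(\alpha,c)$. We have shown that $\alpha$ is algebraic. Let $Q$ be its primitive minimal polynomial. By [21, Prop. 5.23], there is a nonzero $g\in\mathbb Z[\alpha]$ with the following property: every homomorphism from $\mathbb Z[\alpha]$ to an algebraically closed field that does not annihilate $g$ extends to $\mathbb Z[\alpha,c]$.

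For all but finitely many primes $\ell$, every root $\tau\in\overline{\mathbb F}_\ell$ of $Q$ defines such a homomorphism. Then (6) gives $\tau^\ell=\tau$. Thus $Q$ splits into linear factors modulo all but finitely many primes. By the density theorem of Frobenius [22], $Q$ is linear. ∎

**Corollary 3.5.** There is an absolute constant $c>0$ such that the following hold.

(a) For all large $p$, a superlinear scheme with limit $a^{-1/p}$ has size at least $c\sqrt{\log\log\log p}$.

(b) For all but $P^{o(1)}$ of the integers $p\le P$, such a scheme has size at least $c\sqrt{\log\log P}$.

(c) No superlinear scheme has the limit $\log a$, or $a^{\alpha}$ with $\alpha\notin\mathbb Q$.

*Proof.* Parts (a) and (b) and the statement on powers follow from Theorem 3.2. For $\log a=-\sum_j x^j/j$, Lemma 3.4 would place every $1/j$ in one finitely generated subring of $\mathbb C$. Such a ring has a homomorphism onto a finite field, and the characteristic of that field cannot be invertible in the ring. ∎

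## 4 Examples and Operation Counts

### 4.1 The Scalar Case

Table 1 compares the bound of Theorem 3.1 with the cost of iteration (1) for $q=2$. When $p+1$ is a power of two, the expression $b^{p+1}a$ takes $\log_2(p+1)+1$ products. For $p\ge3$, this is one more than the lower bound.

| $p$ | count in [1] | repeated squaring | lower bound for $\nu=1$ |
|---:|---:|---:|---:|
| 3 | 4 | 3 | 2 |
| 15 | 16 | 5 | 4 |
| 255 | 256 | 9 | 8 |
| 1023 | 1024 | 11 | 10 |

*Table 1: Products per step.*

Theorem 3.2 fails without the hypotheses of Definition 2.3. Summation of the binomial series is the scheme
$$(b,t,j,x)\mapsto(b+t',\,t',\,j+1,\,x),\qquad t'=t\,x\,\frac{j+\alpha}{j+1},$$
started at $(1,1,0,1-a)$. It has size four for every $\alpha$, and $b_k\to a^{-\alpha}$ for $|1-a|<1$. However, its convergence is in general only linear, and the counter $j$ never comes to rest.

### 4.2 The Matrix Case

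Iterations (1) and (2) form a $p$-th power in every step, which takes about $\log_2p$ consecutive products. We now show that the products can instead be done side by side. The idea is to keep one residual for each link of an addition chain. A similar lifting of intermediate quantities is used for Newton's method in optimization [23].

Let $p\ge2$ and $L=\lceil\log_2p\rceil$. Write
$$2^L-p=\sum_{j=0}^{L-1}d_j2^{L-1-j},\qquad d_j\in\{0,1\}.$$
The registers are $B$, $M$ and $U_j,V_j$ for $0\le j<L$. Initially $M=A$, and all other registers equal $I$.

Each step first forms the affine combinations
$$G_0=\frac1p\Big(I-M+\sum_{j=0}^{L-1}2^{L-1-j}(V_j-U_j)\Big),$$
$$G_{j+1}=2G_j-d_jG_0-(V_j-U_j),\qquad H_j=I-U_j-2G_j\qquad(0\le j<L).$$
It then sets
$$\begin{aligned}
B&\leftarrow B(I+G_0), & U_j&\leftarrow U_j(I+H_j)(I+G_j)^2,\\
M&\leftarrow M(I+G_L), & V_j&\leftarrow V_j(I+H_j)(I+G_{j+1})(I+G_0)^{d_j}.
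\end{aligned}\tag{7}$$
Every update has at most four factors. So a step consists of at most $6L+2$ products, arranged in two rounds of independent products.

**Proposition 4.1.** Let $A\in\mathbb C^{n\times n}$ satisfy $\|I-A\|_2\le10^{-3}$. For every $p\ge2$, iteration (7) gives
$$\|B_k-A^{-1/p}\|_2\le\big(576\,\|I-A\|_2\big)^{2^k}.$$

*Proof.* All registers are polynomials in $A$, so they commute. Summing the recursion for the $G_j$ and inserting the definition of $H_j$ gives
$$G_L=I-M,\qquad H_j+2G_j=I-U_j,\qquad H_j+G_{j+1}+d_jG_0=I-V_j.\tag{8}$$

Let $\eta$ be the largest of the norms of $I-M$, $I-U_j$ and $I-V_j$. Since $p>2^{L-1}$, we have $\|G_0\|_2\le4\eta$. Backward induction from $\|G_L\|_2\le\eta$, using
$$2G_j=G_{j+1}+d_jG_0+V_j-U_j ,$$
gives $\|G_j\|_2\le6\eta$. The last identity in (8) then gives $\|H_j\|_2\le11\eta$.

Each new value of $M$, $U_j$ or $V_j$ is a product of factors $I+E_i$ with $\sum_i\|E_i\|_2\le24\eta$. By (8), $\sum_iE_i=0$. If $24\eta\le1$, the product therefore differs from $I$ by at most $e^{24\eta}-1-24\eta\le576\eta^2$. Hence
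$$\eta_{k+1}\le576\,\eta_k^2,\qquad \eta_k\le\frac{(576\,\eta_0)^{2^k}}{576},\qquad\eta_0=\|I-A\|_2 .$$

In particular, $\eta_{k+1}\le0.576\,\eta_k$. Since $\|B_{k+1}-B_k\|_2\le4\eta_k\|B_k\|_2$, we get $\|B_k\|_2\le1.01$. The iterates converge to a limit $B_\infty$, with $\|B_k-B_\infty\|_2\le10\eta_k$.

To identify the limit, consider the relation
$$M\prod_{j=0}^{L-1}U_j^{\,2^{L-1-j}}=A\,B^p\prod_{j=0}^{L-1}V_j^{\,2^{L-1-j}} .$$
It holds initially. By the choice of the $d_j$, a step multiplies both sides by
$$\prod_{j=0}^{L}(I+G_j)^{2^{L-j}}\prod_{j=0}^{L-1}(I+H_j)^{2^{L-1-j}} .$$
So it holds throughout, and $AB_\infty^p=I$.

For scalars, the estimates above show that the iteration converges locally uniformly on the disc $|1-a|<1/576$. The limit is a holomorphic $p$-th root of $1/a$ with value $1$ at $a=1$, so it is the principal root. The spectrum of $A$ lies inside this disc, and therefore $B_\infty=A^{-1/p}$. ∎

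Scheme (7) is monomially coupled, with $m=2L+2$ and $r=1$. Theorem 3.1 gives $S\ge\log_2p-\log_2(2L+2)$ for all schemes with these parameters. Its total work per step is thus within a factor $6+o(1)$ of the minimum for such schemes.

## 5 Conclusion

The count of $p+q-1$ products per step in [1] can be lowered to $(1+o(1))\log_2p$ for fixed $q$. For monomially coupled schemes with a bounded number of registers, it cannot be lowered further. No choice of auxiliary matrices or coefficients gives superlinear schemes, in the sense of Definition 2.3, whose size is bounded independently of $p$. Near the identity, two parallel rounds of products per step nevertheless suffice for quadratic convergence.

These results have limits. They concern one step of a fixed iteration in exact arithmetic. They do not bound the total cost of methods whose order grows with $p$. They also do not cover coefficients that follow a precomputed schedule, scaling by norms, or access to individual entries. Theorem 3.2 bounds storage, start and step together. We do not know whether its conclusion can be raised to $\Omega(\log p)$.
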